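# Velocity-free boundary control of a flexible string with tip payload: approximate rest takes one or two round trips, depending on the initial regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how quickly a uniform string with a tip payload can be brought approximately to rest by a linear, memoryless, time-varying boundary feedback that measures no velocity. One set of gains, which may depend on the required accuracy, must make the final energy small for all initial states in a ball of $H^{s+1}\times H^s\times\mathbb R$. When only the tip displacement and the tip slope are measured, the minimal time is one wave round trip for $s>1$ and two round trips for $0<s\le1$. Measuring the whole displacement profile restores one round trip for every $s>0$. No finite time suffices for $s=0$, and exact prescribed-time (PT) stabilization is impossible in this class, even with gains that blow up at the terminal time. Finally, arbitrarily small tip gains can make every finite-energy solution tend to zero as $t\to\infty$, although Liouville's theorem excludes this for finite-dimensional undamped models.

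## 1. Introduction

Cables carrying a payload occur in cranes, hoists and tethered vehicles, and their vibration is usually suppressed from one end. The classical boundary controllers measure velocities. For instance, Morgül, Rao and Conrad [1] obtained exponential stability from the velocity and the angular velocity of the tip. When these are unavailable, an observer can replace them. Feng and Guo [2] stabilized a wave equation from a boundary displacement, and Mei [3] stabilized a cable with tip mass from one strain measurement. Such controllers have an infinite-dimensional internal state.

A second approach keeps the controller memoryless and lets its gains depend on time, as in Brockett's stabilization problem [4]. Caiado and Sarychev [5] applied distributed, rapidly oscillating displacement feedback to a string. They obtained asymptotic stability in the presence of damping, and Lyapunov stability without it. Time-varying gains can also be viewed as bilinear controls [6]. In that setting, Beauchard, Perrin and Pozzoli [7] found the minimal approximate control time of a Klein–Gordon equation on tori of dimensions one and two, with controls chosen for the given initial state. Similarly, Mirmoosa et al. [8] designed time-varying reactive loads that absorb a given harmonic wave. A feedback, in contrast, must serve many initial states with the same gains.

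PT control [9] uses time-varying gains to enforce convergence at a chosen instant. Zhang, Yang, Wang and Zhou [10] proposed a PT backstepping controller for the string with payload, for any time exceeding one round trip. Their controller [10, Eq. (17)] has an unusual feature: it combines the tip displacement, the tip slope and an integral of the displacement, and contains neither a velocity nor an observer. This raises the question of what controllers of this form can achieve, and in how much time. To our knowledge, the question has not been studied.

This paper answers it for a uniform string with any positive payload mass. The contributions are as follows.

- Exact PT stabilization is impossible in this class, even for smooth strings released from rest (Proposition 1). In particular, the PT conclusion of [10] cannot hold as stated.
- Any prescribed accuracy can be reached on a Sobolev ball of initial states of order $s>0$. The minimal times below are sharp, and the finite ones are attained (Theorem 3).

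| Initial data in $H^{s+1}\times H^s\times\mathbb R$ | Tip displacement and slope | With the displacement profile |
|---|---|---|
| $s>1$ | one round trip | one round trip |
| $0<s\le 1$ | **two round trips** | one round trip |
| $s=0$ | no finite time | no finite time |

- Arbitrarily small gains on the two tip measurements make all finite-energy solutions converge to zero, with arbitrarily small overshoot over the initial energy (Theorem 4). No damping is present in the model.

**Notation.** The norm of $L^2(J)$ is $\|\cdot\|_J$, and $\|\cdot\|_\infty$ is the supremum norm. A dot denotes a time derivative and $*$ denotes convolution on $(0,t)$. Signals are extended by zero to negative times. The constant $C$ may change from line to line.

## 2. Mathematical Modeling and Preliminary

Consider a string of unit length, density $\rho_0$ and tension $T_f$, with a payload of mass $M$. After rescaling time and force, its equations are
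$$p_{tt}=p_{xx},\qquad p(0,t)=0,\qquad p_x(1,t)+m\,p_{tt}(1,t)=u(t),\tag{1}$$
where $m=M/\rho_0>0$. One round trip takes time $2$. The initial data are the displacement $p_0\in H^1(0,1)$ with $p_0(0)=0$, the velocity $p_1\in L^2(0,1)$, and the payload velocity $v_0$. The controllers considered are
$$u(t)=a(t)p(1,t)+b(t)p_x(1,t)+\int_0^1g(x,t)p(x,t)\,dx.\tag{2}$$
The gains are *admissible* on $[0,T)$ if they are measurable and bounded for $t\le T'$, for every $T'<T$. If $g=0$, we call (2) a *tip feedback*.

By d'Alembert's formula,
$$p(x,t)=\int_{t+1-x}^{t+1+x}w,\qquad w(1\pm x)=\tfrac12\big(p_0'(x)\pm p_1(x)\big)\quad(0<x<1).\tag{3}$$
Here $w(t)$ is the wave arriving at the tip and $r(t)=w(t+2)$ is the wave leaving it. The tip displacement $q=p(1,\cdot)$, velocity $v=\dot q$ and slope $\sigma=p_x(1,\cdot)$ satisfy
$$q(t)=\int_t^{t+2}w,\qquad r=v+w,\qquad \sigma=v+2w,\qquad m\dot v=u-\sigma.\tag{4}$$
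The state is $z(t)=(w(t+\cdot)|_{(0,2)},v(t))$, and its energy is
$$\|z(t)\|^2=\frac12\int_0^1(p_t^2+p_x^2)\,dx+\frac m2v^2=\int_t^{t+2}w^2+\frac m2v(t)^2.\tag{5}$$
It is conserved when $u=0$. Put $X^s=H^s(0,2)\times\mathbb R$, with norm $\|\cdot\|_s$. Thus $z(0)\in X^s$ means that the odd extension of $(p_0,p_1)$ lies in $H^{s+1}(-1,1)\times H^s(-1,1)$.

With $\alpha=(b-1)/m$ and $\beta=a/m$, a tip feedback is the same as a law
$$\dot v=\alpha(t)\sigma+\beta(t)q.\tag{6}$$

**Definition 1.** System (1) is *practically PT stabilizable on $X^s$ at time $T$* by a class of controllers if, for every $\varepsilon>0$, the class contains an admissible controller such that
$$\limsup_{t\uparrow T}\|z(t)\|\le\varepsilon\|z(0)\|_s\qquad\text{for all }z(0)\in X^s.\tag{7}$$

**Lemma 1.** For admissible gains and $z(0)\in X^0$, the closed loop has a unique solution, and $\|v\|_{H^1(0,T')}\le C\|z(0)\|$ for each $T'<T$. For an open-loop input, the same holds with $\|z(0)\|+\|u\|_{(0,T')}$ on the right.

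**Proof.** Let $w^{\rm per}$ be the $2$-periodic extension of $w|_{(0,2)}$. By (4),
$$w(t)=w^{\rm per}(t)+\sum_{j\ge1}v(t-2j).\tag{8}$$
Substitution gives a causal linear equation for $\dot v$. Its right side is bounded by $C(\|z(0)\|+|w^{\rm per}(t)|+\sup_{[0,t]}|v|)$, plus $|u(t)|/m$ in open loop. Successive approximation and Gronwall's inequality finish the proof. $\square$

The same argument applies to the target systems below. We also use the standard fact that strongly convergent sequences of bounded linear operators converge uniformly on compact sets.

**Proposition 1.** Let $T>0$ and let (2) be admissible on $[0,T)$. For infinitely many integers $n$, the string released from rest with $p_0=\sin n\pi x$ does not satisfy $\|p(\cdot,t)\|_{(0,1)}\to0$ as $t\uparrow T$. Moreover, (1) is not practically PT stabilizable on $X^0$ by (2).

**Proof.** Normalize these data so that $w_n(t)=\cos n\pi(t-1)$ on $(0,2)$. Then $\|z_n(0)\|=1$ and $z_n(0)\rightharpoonup0$. Put $t_0=\max(0,T-\frac12)$. By Lemma 1 and compact embedding, $v_n\to0$ uniformly on $[0,t_0]$. Hence (8) gives
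$$w_n(t)=\cos n\pi(t-1)+o(1)\quad\text{uniformly on }(0,T+\tfrac32).$$
For $x\le\frac12$, formula (3) shows that $p_n(x,t)$ converges uniformly, as $t\uparrow T$, to a function with derivative $2\cos(n\pi T)\cos(n\pi x)+o(1)$. Since $\cos n\pi T$ does not tend to zero, this function is nonzero for infinitely many $n$. Also, for $t_0<t<T$,
$$\|z_n(t)\|^2\ge\int_{T+1/2}^{T+3/2}w_n^2=\tfrac12+o(1).\qquad\square$$

**Remark 1.** This is a version of the classical obstruction for compact feedback [11]. It applies to the controller of [10] whenever the kernel $k$ has the regularity asserted there. One gap in that derivation is the term $-2\rho_0\int_0^x k_tp_t\,dy$, which appears in [10, Eq. (18)] and is not cancelled by [10, Eq. (19)].

## 3. Practical PT boundary controller design

### 3.1. Selection and practical PT stability of target systems

The target systems use information that (2) lacks: either the incoming wave or past displacements. All of them rely on the fact that $\sigma=w$ means $r=0$.

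Let $J=(t_0,t_0+2)$, $0<\tau<1$, $t_1=t_0+2-\tau$ and $J_\tau=(t_1,t_0+2)$. For $\Lambda,h>0$ define
$$(\lambda,\chi)=(\Lambda,1)\ \text{ on }(t_0,t_1),\qquad(\lambda,\chi)=\Big(\frac1{t-t_1+h},\,2\Big)\ \text{ on }J_\tau.\tag{9}$$
The first phase absorbs the wave and the second stops the payload.

**Lemma 2.** Fix $\tau$, and let $(w,\hat w,v(t_0))$ range over a compact subset of $L^2(J)^2\times\mathbb R$. For every $\varepsilon>0$ there are $\Lambda,h$ such that the law $\dot v=-\lambda(\sigma-\chi\hat w)$ gives
$$\|z(t_0+2)\|\le\varepsilon+\|w\|_{J_\tau}+\|\hat w-w\|_J+\big(4+\sqrt{2m/\tau}\big)\|\hat w-w\|_{J_\tau}.\tag{10}$$

**Proof.** Put $f=\hat w-w$. On $(t_0,t_1)$ we have $\dot v=-\Lambda(v+w-f)$. Since $\Lambda e^{-\Lambda t}$ is an approximate identity, $r=v+w\to f$ in $L^2(t_0,t_1)$ as $\Lambda\to\infty$, uniformly on the compact set. Fix $\Lambda$ with error at most $\varepsilon/2$.

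On $J_\tau$ we have $\dot v=-\lambda(v-2f)$, so
$$v(t)=\frac{h\,v(t_1)+2\int_{t_1}^tf}{t-t_1+h}.$$
The Hardy and Cauchy–Schwarz inequalities give
$$\|v\|_{J_\tau}\le\sqrt h\,|v(t_1)|+4\|f\|_{J_\tau},\qquad |v(t_0+2)|\le\frac h\tau|v(t_1)|+\frac2{\sqrt\tau}\|f\|_{J_\tau}.$$
Now use $\|z(t_0+2)\|\le\|r\|_J+\sqrt{m/2}\,|v(t_0+2)|$ and take $h$ small. $\square$

The first target system, with $t_0=0$ and $T=2$, is
$$\dot v=-\lambda\sigma+\lambda\chi w.\tag{11}$$
The other two have bounded coefficients and the form
$$\dot v=\alpha_0(t)\sigma+\beta_0(t)q+c(t)\,\mathcal Dq(t),\qquad 0<t<T,\tag{12}$$
where either
$$T=4,\qquad\mathcal Dq(t)=q(t-2),\tag{13a}$$
or
$$T=2,\qquad\mathcal Dq(t)=\int_0^1\kappa(\ell)q(t-\ell)\,d\ell,\qquad\kappa\in C_c^\infty(0,1).\tag{13b}$$

**Theorem 1.** Let $\mathcal K\subset X^0$ be compact and $\varepsilon>0$. In each of the three target systems, the parameters can be chosen so that $\|z(T)\|\le\varepsilon$ for all $z(0)\in\mathcal K$.

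**Proof.** It suffices to obtain a fixed multiple of $\varepsilon$. By compactness, choose $\tau$ with $\|w\|_{(0,\tau)}+\|w\|_{(2-\tau,2)}\le\varepsilon$ on $\mathcal K$. For (11), apply Lemma 2 with $\hat w=w$.

*Case (13b).* Since $2w=\sigma-v$, system (11) reads $\dot v=\alpha_0\sigma+c_0v$, with $\alpha_0=\lambda(\chi/2-1)$ and $c_0=-\lambda\chi/2$. Take $0\le\phi\in C_c^\infty(0,\delta)$ with integral one, and set $\kappa=\phi'$, $\beta_0=0$ and $c=c_0\mathbf 1_{t>\delta}$. Then $c\,\mathcal Dq=c_0\mathbf 1_{t>\delta}\,\phi*v$.

The causal operator $v\mapsto\mathbf 1_{t>\delta}\,\phi*v$ has norm at most one on $L^\infty$, and
$$\|\mathbf 1_{t>\delta}\,\phi*v-v\|_{L^1(0,2)}\le C\sqrt\delta\,\|v\|_{H^1(0,2)}.$$
By Gronwall's inequality, the tip velocities of (11) and (12) differ uniformly by at most $C\sqrt\delta\,\|z(0)\|$. Take $\delta$ small.

*Case (13a).* On $(0,2)$ use $\dot v=-2K\sigma-K^2q$, that is,
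$$\ddot q+2K\dot q+K^2q=-4Kw.$$
With $y=(1+Kt)e^{-Kt}$ and $G_K=K^2te^{-Kt}$, the solution is
$$q=q(0)y+\hat q,\qquad\hat q=v_0te^{-Kt}-4K^{-1}G_K*w.$$
Both $G_K$ and $Ke^{-Kt}$ are approximate identities, and $K^{-1}\dot G_K=Ke^{-Kt}-G_K$. Therefore, as $K\to\infty$,
$$K\hat q\to-4w,\qquad\dot{\hat q}\to0\qquad\text{in }L^2(0,2),\text{ uniformly on }\mathcal K.$$

Define $\gamma=\dot y/y$ on $(0,\tau)$ and $\gamma=-K/4$ on $(\tau,2)$, so that $|\gamma|\le K$. On $(0,\tau)$ the transient $q(0)y$ cancels, and $r-\gamma q=w+\dot{\hat q}-\gamma\hat q$. On $(\tau,2)$ both $Ky$ and $\dot y$ tend uniformly to zero. Consequently,
$$\|r-\gamma q\|_{(0,\tau)}\le5\varepsilon+o(1),\qquad\|r-\gamma q\|_{(\tau,2)}+\|r-w\|_{(\tau,2)}=o(1).\tag{14}$$

On $J=(2,4)$ the incoming wave is $r(t-2)$. Fix $K$ large and apply Lemma 2 with $\hat w(t)=\gamma(t-2)q(t-2)$. The data of the lemma depend continuously on $z(0)$, so they range over a compact set. The resulting law has the form (12), (13a). By (10) and (14), $\|z(4)\|\le8\varepsilon$. $\square$

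### 3.2. Determination of the velocity-free gains

The missing terms are produced as limits of products of rapidly varying gains. This principle goes back to Kurzweil and Jarník [12], and a substitution of the type $v-kq$ used below also appears in [7]. For (12), the controller writes $q$ onto a weak high-frequency wave and reads it later, so the string itself serves as the memory.

**Theorem 2.** Fix one of the three target systems and denote its solutions by $z_*$. Let $\mathcal K$ be compact in $X^1$ for (11), and compact in $X^0$ for (12). For every $\varepsilon>0$ there is a controller (2), with gains bounded on $[0,T]$, such that
$$\|z(T)-z_*(T)\|\le\varepsilon\qquad\text{whenever }z(0)=z_*(0)\in\mathcal K.$$
For (11), and for (12) with (13a), it is a tip feedback.

**Proof.** *Target (11).* Put $c=\lambda\chi/2$ and $F_0(t)=\exp\int_0^t\lambda$. Since $w\in H^1(0,2)$, the target satisfies
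$$\frac d{dt}(F_0\sigma_*)=2F_0(\dot w+cw).\tag{15}$$
Choose $0\le\psi_n\in C_c^\infty((0,2)\setminus\{2-\tau\})$, with support of measure at most $1/n$, such that $\psi_n^2$ has mean one on each interval $(2j/n,2(j+1)/n)$, $0\le j<n$. For fixed $\eta>0$, define
$$F=F_0(1+\psi_n/\eta),\qquad k=\eta c\psi_n,\qquad\alpha=k-\dot F/F,\qquad\beta=\dot k+k\dot F/F.$$
These gains are bounded. Under (6), the variable $\tilde\sigma=\sigma-kq$ satisfies
$$\dot{\tilde\sigma}=(\alpha-k)\sigma+(\beta-\dot k)q+2\dot w+2kw=-(\dot F/F)\tilde\sigma+2(\dot w+kw).$$
Comparison with (15) gives $F\tilde\sigma=F_0\sigma_*+R_n$, where
$$R_n(t)=2\int_0^tF_0\big[\eta^{-1}\psi_n\dot w+\eta\psi_ncw+(\psi_n^2-1)cw\big].$$

The first two terms tend to zero uniformly in $t$, by the Cauchy–Schwarz inequality on the support of $\psi_n$. So does the third, since $|\int_0^t(\psi_n^2-1)|\le2/n$ and $F_0cw$ has bounded variation. The maps $w\mapsto R_n$ are uniformly bounded from $H^1$ to $L^\infty$. Hence $\|R_n\|_\infty\to0$ uniformly on $\mathcal K$.

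We have $\tilde\sigma=(\sigma_*+R_n/F_0)/(1+\psi_n/\eta)$, and $\sigma_*$ is uniformly bounded. Thus $\tilde\sigma\to\sigma_*$ in $L^2(0,2)$ and at $t=2$. Next, $\dot q=kq+\tilde\sigma-2w$ and $\|k\|_{L^1}\to0$, so $\|q\|_\infty\le C+o(1)$ with $C$ independent of $\eta$. Finally,
$$v-v_*=\tilde\sigma-\sigma_*+kq,\qquad\|k\|_{(0,2)}\le\sqrt2\,\eta\|c\|_\infty,\qquad k(2)=0.$$
It follows that $\|z(2)-z_*(2)\|\le C\eta+o(1)$ uniformly on $\mathcal K$. Choose $\eta$ small and then $n$ large.

*Target (12).* For an integer $N$, let $s_N(t)=\sin N\pi t$ on $\mathbb R$, and put $k=\eta s_N$. Use the law
$$\dot v=\alpha_0\sigma+(\beta_0+\dot k+k^2)q+cY_N,\tag{16}$$
where, in cases (13a) and (13b) respectively,
$$Y_N=\frac1\eta s_N\sigma-\frac q2,\qquad Y_N=\frac2\eta\int_0^1\kappa(\ell)s_N(t-\ell)\,p_x(1-\ell,t)\,d\ell.$$
The first choice is a tip feedback. The second has the form (2) after integration by parts in $\ell$.

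Put $\xi=v-kq$ and $\tilde w(t)=w^{\rm per}(t)+\sum_{j\ge1}\xi(t-2j)$. Since $k$ is $2$-periodic, (8) and (16) give
$$\dot q=\xi+kq,\qquad\dot\xi=\alpha_0\sigma+\beta_0q-k\xi+cY_N,\qquad w=\tilde w+k\sum_{j\ge1}q(\cdot-2j).\tag{17}$$
For $t<4$,
$$\sigma=\xi+2\tilde w+k\,[q+2q(\cdot-2)].\tag{18}$$
For $t<2$ and $0<\ell<1$, formula (3) gives
$$p_x(1-\ell,t)=\tilde w(t+2-\ell)+\tilde w(t+\ell)+k(t-\ell)q(t-\ell)+k(t+\ell)q(t+\ell-2).\tag{19}$$

Fix $\eta$, and take any sequence $N\to\infty$ together with initial states converging in $\mathcal K$. The coefficients in (17)–(19) are bounded independently of $N$, so $(q,\xi)$ is bounded in $H^1(0,T)$, as in Lemma 1. Along a subsequence, $(q,\xi)\to(\bar q,\bar\xi)$ uniformly and $\tilde w\to\bar w$ in $L^2(0,T+2)$.

The functions $s_N(t)$ and $s_N(t)^2$ have weak-star limits $0$ and $\frac12$. As functions of $(t,\ell)$,
$$s_N(t-\ell)\rightharpoonup0,\qquad s_N(t-\ell)^2\rightharpoonup\tfrac12,\qquad s_N(t-\ell)s_N(t+\ell)\rightharpoonup0.$$
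By (18) and (19), $\sigma\rightharpoonup\bar\xi+2\bar w$ and $Y_N\rightharpoonup\mathcal D\bar q$ in $L^2(0,T)$, in both cases. Thus the limit solves (12). Since $k(0)=0$, uniqueness gives $(\bar q,\bar\xi,\bar w)=(q_*,v_*,w_*)$.

As $k(T)=0$, we obtain $v(T)\to v_*(T)$. The last identity in (17) then yields
$$\limsup\|z(T)-z_*(T)\|\le2\sqrt2\,\eta\|q_*\|_\infty\le C\eta,$$
where $C$ depends only on the target and on $\mathcal K$. The sequence was arbitrary, so compactness makes the bound uniform on $\mathcal K$. Choose $\eta$ small and then $N$ large. $\square$

### 3.3. Minimal time and stability of the closed-loop system

**Theorem 3.** Let $m>0$, $s\ge0$ and $T>0$.

1. System (1) is practically PT stabilizable on $X^s$ at time $T$ by tip feedback if and only if either $s>1$ and $T\ge2$, or $0<s\le1$ and $T\ge4$.
2. It is practically PT stabilizable on $X^s$ at time $T$ by the controllers (2) if and only if $s>0$ and $T\ge2$.

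In the affirmative cases, the gains can be chosen bounded on $[0,T]$ for each $\varepsilon$.

**Proof.** *Sufficiency.* The unit ball of $X^s$ is relatively compact in $X^0$ for $s>0$, and in $X^1$ for $s>1$. Apply Theorems 1 and 2 to its closure. By linearity, (7) holds at the stated minimal times. For larger $T$, continue with $u=0$.

*Necessity.* Proposition 1 excludes $s=0$. If $T<2$, take a nonzero $w\in C_c^\infty(T,2)$. Then (5) gives $\|z(t)\|\ge\|w\|_{(T,2)}$ for all $t<T$ and every input, which excludes (7) for small $\varepsilon$.

It remains to exclude tip feedback when $s\le1$ and $2\le T<4$. Since $X^1$ embeds in $X^s$, we may take $s=1$. Suppose that (6) achieves (7) with a small $\varepsilon$. From now on, the constants are independent of the gains and of $\varepsilon$.

*Step 1: the tip must absorb a wave on its first arrival.* Put $t_*=T-2$, $d=(4-T)/5$, and
$$I_j=(t_*+jd,\ t_*+(j+1)d)\quad(0\le j\le4),\qquad I=(t_*+d,\ 2-d).$$
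Let $w\in H^1(0,2-d)$ vanish on $[0,t_*]$. Extend it over $I_4=(2-d,2)$ so that $w(2)=0$ and $\int_0^2w=0$. This can be done while increasing the $H^1$ norm by at most a constant factor. With $v_0=0$ we then have $q(0)=v(0)=0$, and $q$ and $v$ stay zero as long as $w$ does.

By (5), $\|r\|_{(t_*,2)}\le\liminf_{t\uparrow T}\|z(t)\|$. Hence every such $w$ satisfies
$$\|r\|_{(0,2-d)}\le C\varepsilon\|w\|_{H^1(0,2-d)}.\tag{20}$$

*Step 2: a reference solution.* Apply (20) to a fixed $w\in C_c^\infty(I_0)$ with integral $-1$, and call the resulting tip displacement $y$. On $I$ we have $w=0$ and $y(t)=1+\int_0^tr$. Therefore
$$\ddot y=\alpha\dot y+\beta y\ \text{ on }I,\qquad\|y-1\|_{H^1(I)}\le C\varepsilon.\tag{21}$$
In particular, $\frac12\le y\le2$ on $I$ when $\varepsilon$ is small.

*Step 3: a Wronskian identity.* For $i=1,2$, let $\theta_i(t)=|I_i\cap(0,t)|/d$. Take $w=\theta_i/y$ on $I$, and $w=0$ before $I$. By (21), $\|w\|_{H^1}\le C$. By (20), $\|r\|_I\le C\varepsilon$ and $|q|\le C$ on $I$. Define
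$$\Omega=y\sigma-\dot yq=yv-\dot yq+2\theta_i.$$
Equations (6) and (21) eliminate $\beta$:
$$\dot\Omega=y(\alpha\sigma+\beta q)-(\alpha\dot y+\beta y)q+2\dot\theta_i=\alpha\Omega+2\dot\theta_i.\tag{22}$$
Moreover, $\Omega$ vanishes at the left end of $I$. On the other hand, $\sigma=w+r$ gives
$$\|\Omega-\theta_i\|_I=\|yr-\dot yq\|_I\le C\varepsilon.\tag{23}$$

*Step 4: contradiction.* Put $F(t)=\exp(-\int_0^t\alpha)>0$. Let $A_j$ and $B_j$ be the means of $F$ and $1/F$ over $I_j$. For $i<j\le3$, equation (22) gives $\Omega=2A_i/F$ on $I_j$, where $\theta_i=1$. Taking means over $I_j$ and using (23), we obtain
$$|2A_iB_j-1|\le C\varepsilon\qquad(1\le i<j\le3).$$
Consequently,
$$A_2B_2=\frac{(A_1B_2)(A_2B_3)}{A_1B_3}=\frac12+O(\varepsilon).$$
The Cauchy–Schwarz inequality gives $A_2B_2\ge1$. Thus $\varepsilon$ has a positive lower bound independent of the gains. $\square$

**Remark 2.** The data used in Steps 1–4 satisfy $v_0=p_1(1)$, so the doubling of the time is not caused by incompatible initial conditions. By Theorems 1 and 2, one round trip suffices on every compact subset of $X^1$, although it does not suffice on the unit ball.

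No finite time works on $X^0$, but asymptotic stabilization remains possible.

**Theorem 4.** For every $m>0$ and $\varepsilon>0$ there is a tip feedback with piecewise smooth gains on $[0,\infty)$, satisfying $|a|+|b|\le\varepsilon$ and $a(t),b(t)\to0$, such that for all $z(0)\in X^0$,
$$\sup_{t\ge0}\|z(t)\|\le(1+\varepsilon)\|z(0)\|,\qquad\lim_{t\to\infty}\|z(t)\|=0.$$

The proof is in Appendix A.

**Remark 3.** The tip displacement alone is not enough. If $b=g=0$, any two solutions conserve
$$\int_0^1(p\tilde p_t-\tilde pp_t)\,dx+m(q\tilde v-\tilde qv),$$
because its derivative is $q\tilde u-\tilde qu=0$. This form is bounded on $X^0$, so two solutions on which it is nonzero cannot both become arbitrarily small.

## 4. Finite-dimensional approximations

The affirmative results cannot be reproduced to arbitrary accuracy on a fixed undamped spatial discretization. Under (2), such a model has the form $\ddot{\mathbf x}=-\mathbf K(t)\mathbf x$. Its first-order system has zero trace, so its transition matrix has determinant one by Liouville's theorem. This matrix therefore has norm at least one at all times.

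The string avoids this obstruction because it has infinitely many modes. The construction in Appendix A makes the mechanism explicit: each step preserves volume, but each mode is expanded at most once and contracted infinitely often.

## 5. Conclusion

This paper has found the minimal time for practical PT stabilization of a uniform string with payload by the velocity-free controllers (2). With tip measurements, this time doubles when the initial regularity drops to $H^2\times H^1$. Exact PT stabilization is impossible, whereas asymptotic stabilization of all finite-energy states requires only arbitrarily small gains.

The finite-time gains depend on the accuracy and on exact model parameters, and no bound on their transients is claimed uniformly in the accuracy. Theorem 4 gives no decay rate. Quantitative gain bounds and robustness to noise remain to be studied.

## Appendix A

**Proof of Theorem 4.** We use resonant averaging, as developed for bilinear quantum systems by Chambrion [13]. Here the two gains set the couplings from mode $n$ to mode $n+1$ and back independently, which permits non-unitary transformations.

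*Step 1: distinct spectral gaps.* The free modes are $\phi_n=C_n\sin\omega_nx$, $n\ge0$, where $\cos\omega_n=m\omega_n\sin\omega_n$. Equivalently,
$$H(\omega_n)=(n+\tfrac12)\pi,\qquad H(\omega)=\omega+\arctan(m\omega).$$
They form an orthonormal basis for the inner product $\int_0^1f\tilde f+mf(1)\tilde f(1)$. Also, $d_n=\phi_n(1)\ne0$ and $\phi_n'(1)=m\omega_n^2d_n$.

Write $p=\sum x_n\phi_n$ and $\zeta_n=\dot x_n+i\omega_nx_n$. Then
$$\dot\zeta_n=i\omega_n\zeta_n+d_nu,\qquad\|z\|^2=\tfrac12\sum_{n\ge0}|\zeta_n|^2.$$
Extend the indices to $\mathbb Z$ by $\omega_{-1-n}=-\omega_n$, $d_{-1-n}=d_n$ and $\zeta_{-1-n}=\bar\zeta_n$.

The function $(H^{-1})'$ is even, less than one, and strictly increasing on $[0,\infty)$. Hence the gaps $\nu_n=\omega_{n+1}-\omega_n$ are less than $\pi$ and strictly increasing in $|n+1|$. If $j-l\ge2$, then $\omega_j-\omega_l>(j-l-1)\pi\ge\pi$. For $n\ge0$ it follows that
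$$\omega_j-\omega_l=\nu_n\iff(j,l)=(n+1,n)\text{ or }(-1-n,-2-n).\tag{24}$$

*Step 2: averaging in operator norm.* Let $S(t)$ be the free isometric group, $\Phi$ the closed-loop propagator, and $U(t,t_0)=S(-t)\Phi(t,t_0)S(t_0)$. Fix $n\ge0$ and $t_0\ge0$, and set
$$P=2\pi/\nu_n,\qquad(a,b)=N^{-1}(a_0,b_0)\sin\nu_nt.$$
By Lemma 1, the open-loop outputs $(q,\sigma)\in L^2(t_0,t_0+P)^2$ depend boundedly on $(z(t_0),u)$. A Neumann series gives $U(t,t_0)=\mathrm{Id}+O(N^{-1})$ during this period, and
$$U(t_0+P,t_0)=\mathrm{Id}+N^{-1}\Gamma+O(N^{-2}).$$
The operator $\Gamma$ is compact. Indeed, the map from $u$ to the final state, for zero initial state, factors through the compact embedding of $v\in H^1$ into the continuous functions. The modal entries are
$$\Gamma_{jl}=\frac{d_jd_l(a_0+m\omega_l^2b_0)}{2i\omega_l}\int_{t_0}^{t_0+P}e^{i(\omega_l-\omega_j)t}\sin\nu_nt\,dt.$$

On later periods, $\Gamma$ is replaced by $S(-kP)\Gamma S(kP)$. The Cesàro means of these operators converge in norm to the operator $\bar\Gamma$ that retains only the entries with $\omega_j-\omega_l\in\nu_n\mathbb Z$. This is immediate for finite matrices and follows for compact $\Gamma$ by approximation. The convergence is uniform in the starting index because $S$ is isometric.

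Among the retained entries, the integral vanishes unless $\omega_j-\omega_l=\pm\nu_n$. By (24), only
$$\bar\Gamma_{n,n+1}=\frac{Pd_nd_{n+1}}{4\omega_{n+1}}(a_0+m\omega_{n+1}^2b_0),\qquad\bar\Gamma_{n+1,n}=-\frac{Pd_nd_{n+1}}{4\omega_n}(a_0+m\omega_n^2b_0)$$
and the conjugate block survive. Since $\omega_n^2\ne\omega_{n+1}^2$, these two entries can be given any real values.

Given $\delta>0$, choose $\ell$ so that the means of length $\ell$ are within $\delta$ of $\bar\Gamma$. The propagator over any $\ell$ consecutive periods is then $\exp(\ell\bar\Gamma/N)+O(\ell\delta/N+\ell^2/N^2)$. Products over at most $N$ periods are uniformly bounded, so telescoping gives a total error $O(\delta+\ell/N)$. Therefore
$$\sup_{0\le\theta\le1}\big\|U(t_0+\theta NP,t_0)-e^{\theta\bar\Gamma}\big\|\to0\qquad(N\to\infty).\tag{25}$$

*Step 3: an ideal path.* Call $\theta\mapsto e^{\theta\bar\Gamma}$ an elementary path. Opposite off-diagonal entries give all real rotations of $(\zeta_n,\zeta_{n+1})$. Equal entries $h>0$ give a symmetric map with eigenvalues $e^{\pm\theta h}$.

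Rotations by $\pi/2$ exchange neighboring coordinates up to sign, and a rotation by $\pi/4$ diagonalizes the symmetric map. Hence, for any $0\le l<j$, a finite concatenation of elementary paths multiplies $\zeta_l$ by $e^{-h}$, multiplies $\zeta_j$ by $e^h$, and fixes the other modes. Its norm never exceeds $e^h$ along the way.

Perform this operation for $(l_j,j)$, $j=1,2,\dots$, where $l_j<j$ and each nonnegative integer occurs infinitely often among the $l_j$. After each operation, the accumulated map is diagonal with positive entries at most $e^h$, and every entry tends to zero as $j\to\infty$. Thus the whole concatenated path $V$ satisfies $\|V\|\le e^{2h}$ and tends strongly to zero.

*Step 4: realization.* Realize the $k$th elementary path on an interval $[t_{k-1},t_k]$ by (25), and parametrize $V$ accordingly. Each interval contains a period $P>2$, so $t_k\to\infty$. If $E_k(t)$ is the error in (25), then $R(t)=V(t)^{-1}U(t,0)$ satisfies
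$$R(t)=\big[\mathrm{Id}+V(t)^{-1}E_k(t)V(t_{k-1})\big]R(t_{k-1}).$$
On the $k$th piece, $V^{-1}$ has a bound independent of the parameter $N=N_k$. Choose $N_k$ so large that the second term in brackets has norm at most $2^{-k}h$, and that $|a|+|b|\le\varepsilon/k$.

Then $\|R\|\le e^h$ and $R(t)$ converges in norm. It follows that $U=VR$ is bounded by $e^{3h}$ and tends strongly to zero. Since $\|z(t)\|=\|U(t,0)z(0)\|$, taking $e^{3h}\le1+\varepsilon$ completes the proof. $\square$
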